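# On the cost of the nonconvex subproblem in the filter algorithm for nonlinear semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the filter algorithm of Gómez and Ramírez minimizes a quadratic function subject to linear equations, a trust region and a linear matrix inequality of order $m$. We study how the cost of this step depends on $m$ when the quadratic function is not convex. For rational data of bit length $L$ and a Euclidean trust region, the optimal value can be computed exactly in time $2^{O(m^2)}L^{O(1)}$, for any number of variables. Under the Exponential Time Hypothesis the exponent cannot be lowered to $o(m^2)$, even if only a fixed fraction of the optimal decrease is required. Under the same hypothesis, no exponent $O(m^{2-\alpha})$ with $\alpha>0$ is possible even for Hessians of rank one.

**Mathematical subject classification:** 90C22, 90C55, 90C60.

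**Key words:** nonlinear semidefinite programming, trust region subproblem, parameterized complexity.

## 1 Introduction

Let $S^m$ be the space of real symmetric matrices of order $m$, with the inner product $X\cdot Y=\operatorname{tr}(XY)$ and the semidefinite order $\preceq$. A nonlinear semidefinite program has the form

$$\min_{x\in\mathbb R^n}\{f(x);\ h(x)=0,\ G(x)\preceq0\},\tag{P}$$

where $f$, $h$ and $G$ are smooth and take values in $\mathbb R$, $\mathbb R^p$ and $S^m$.

Gómez and Ramírez [10] extended the filter method of Fletcher, Leyffer and Toint [9] to (P). At an iterate $x$, their algorithm asks for a global solution of

$$QP(x,\rho)\qquad
\begin{aligned}
\min_{d\in\mathbb R^n}\quad&q(d):=\nabla f(x)^\top d+\tfrac12d^\top Bd\\
\text{s.t.}\quad&h(x)+Dh(x)d=0,\\
&G(x)+DG(x)d\preceq0,\\
&\|d\|\le\rho .
\end{aligned}\tag{1}$$

The norm is the maximum norm or, as proposed in [10, Remark 4], the Euclidean norm. We write $\mathrm{val}$ for the optimal value.

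The convergence theory of [10] allows $B$ to have negative eigenvalues. Remark 17 of that paper points out that no method for solving (1) globally was then available. It adds that, when $\mathrm{val}<0$, the theory only needs a feasible step with

$$q(d)\le\gamma\,\mathrm{val}\tag{2}$$

for a fixed $\gamma\in(0,1)$.

We ask how the cost of solving (1), or of achieving (2), grows with the order $m$ of the matrix constraint. A natural guess is that this constraint costs about as much as $m$ scalar inequalities, as it does in the iteration bounds of interior point methods. We show that in the nonconvex case it costs as much as a constant times $m^2$ of them.

For the Euclidean norm, the problem without a matrix constraint is the classical trust region subproblem [15]. When $G$ is diagonal, Bienstock and Michalka [5] and Hsia and Sheu [12] obtained polynomial algorithms for fixed $m$ by examining the faces of a polyhedron. There are at most $2^m$ such faces.

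A general matrix constraint may have infinitely many faces. It can be written as $m(m+1)/2$ quadratic equations by means of a slack matrix $VV^\top$. The methods of Barvinok [1], Grigoriev and Pasechnik [11] and Bienstock [4] then take polynomial time for each fixed $m$, but the degree of the polynomial grows with $m$. In [11] it is of order $m^2$. General quantifier elimination [2] gives instead a factor $2^{O(n+m^2)}$.

Porkolab and Khachiyan [19] decide the feasibility of a linear matrix inequality in $O(nm^4)+m^{O(\min\{n,m^2\})}$ arithmetic operations. In that problem the directions in $\operatorname{Ker}DG(x)$ can be discarded. In (1) they interact with the others through $B$ and the trust region.

On the negative side, nonconvex quadratic programming is NP-hard [17], even with one negative eigenvalue [18]. These results use scalar inequalities, so for the Euclidean version of (1) they cannot give more than $2^{\Omega(m)}$. Fawzi and Safey El Din [7] showed that the algebraic degree of linear semidefinite programming can be $2^{\Omega(m^2)}$. This says nothing about the cost of approximate solutions, since those problems are convex.

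Let $L$ be the bit length of the data, which we assume rational. We prove the following.

- For the Euclidean norm, $\mathrm{val}$ can be computed exactly in time $2^{O(m^2)}L^{O(1)}$, where the degree of the polynomial is an absolute constant. No constraint qualification is needed (Theorem 3).
- Under the Exponential Time Hypothesis (ETH), condition (2) cannot be achieved in time $2^{o(m^2)}L^{O(1)}$, for any fixed $\gamma$. This holds at feasible, noncritical iterates of problems satisfying the Mangasarian–Fromovitz condition (Theorem 8 and Remark 9).
- Under ETH, it cannot be achieved in time $2^{O(m^{2-\alpha})}L^{O(1)}$ with $\alpha>0$, even when $B$ has rank one. Thus one direction of negative curvature already produces nearly the worst exponent.

To our knowledge, the first is the first bound for (1) whose polynomial degree is independent of $m$, and the others are the first lower bounds with an exponent superlinear in $m$.

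Section 2 collects the tools and proves an elimination lemma. Section 3 presents the algorithm, Section 4 contains the lower bounds, and Section 5 states what remains open.

## 2 Preliminaries

We abbreviate $g=\nabla f(x)$, $h=h(x)$, $J=Dh(x)$, $G_0=G(x)$ and $\mathcal G=DG(x)$. These data, together with $B\in S^n$ and $\rho>0$, are rational and are written in full. Time means the number of bit operations of a deterministic algorithm. The Frobenius and spectral norms are denoted by $\|\cdot\|_{Fr}$ and $\|\cdot\|_{op}$.

We use four known facts.

**(F1)** For a fixed number of real variables, the sign vectors realized by a family of integer polynomials can be listed, and quantifiers can be eliminated, in time polynomial in the length of the input and the degrees [2, Chapter 11].

**(F2)** Suppose that an ideal $I\subset\mathbb R[v_1,\dots,v_K]$ has a finite dimensional quotient algebra. Let $\operatorname{Tr}(a)$ be the trace of multiplication by $a$ in this algebra. By Hermite's theorem, for every polynomial $\Psi$ the signature of the bilinear form $(a,b)\mapsto\operatorname{Tr}(\Psi ab)$ equals the sum of $\operatorname{sign}\Psi(v)$ over the distinct real zeros $v$ of $I$ [2, Chapter 4].

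**(F3)** ETH asserts that, for some $c>0$, 3-SAT with $n_0$ variables cannot be decided in time $O(2^{cn_0})$. It implies that formulas with $n_0$ variables and $n_1$ clauses cannot be decided in time $2^{o(n_0+n_1)}$ [13].

**(F4)** The set $\{1,\dots,N\}$ has a subset of size $N^{1-o(1)}$ containing no nontrivial three-term arithmetic progression. Behrend's construction [3] finds one in time polynomial in $N$.

The next lemma eliminates many variables of low degree in the presence of a few variables of high degree. Its proof follows the deformation method of [2], with the two degrees accounted for separately.

**Lemma 1.** *Fix $\ell$. Let $F(y,v)$ be a rational polynomial that is nonnegative on $\mathbb R^\ell\times\mathbb R^K$ and has degree at most four in $v$. Suppose that its degree in $y$ and its total bit length are at most $\Lambda$. Then a quantifier-free description of*
$$\{y;\ F(y,v)=0\text{ for some }v\in\mathbb R^K\}$$
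*can be computed in time $2^{O(K)}\Lambda^{O(1)}$.*

**Proof.** Clear denominators and put
$$\Psi=\sum_{j=1}^Kv_j^6+6\omega F(y,v)-r .$$
For every $y$ we have
$$\exists v:\ F(y,v)=0\quad\Longleftrightarrow\quad\exists r\ \ \forall\omega>0\ \ \exists v:\ \Psi<0.\tag{3}$$
Indeed, if $F(y,v)=0$, any $r>\sum v_j^6$ will do. Conversely, points with $\Psi<0$ satisfy $\sum v_j^6<r$ and $0\le F<r/(6\omega)$. They therefore accumulate at a zero of $F(y,\cdot)$ as $\omega\to\infty$.

Since $\Psi$ is coercive in $v$, it takes a negative value if and only if it does so at a real solution of
$$v_j^5+\omega\,\partial F/\partial v_j=0,\qquad j=1,\dots,K.\tag{4}$$
For every value of $(y,\omega)$, the leading monomials in (4) for a graded order are the pairwise coprime monomials $v_j^5$. Hence (4) is a Gröbner basis. Its quotient algebra has the basis $v^\beta$, $\beta\in\{0,\dots,4\}^K$.

We compute the normal forms of all monomials of degree at most $12K+12$, by increasing degree. There are $\binom{13K+12}{K}=2^{O(K)}$ of them. In a monomial divisible by $v_j^5$ we replace this factor by $-\omega\,\partial F/\partial v_j$, which leaves only monomials of lower degree. The recursion has depth $O(K)$. The coefficients of the normal forms are therefore elements of $\mathbb Z[y,\omega]$ of degree and bit length $(K\Lambda)^{O(1)}$.

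These normal forms give the symmetric matrices
$$\mathcal H_i=\big[\operatorname{Tr}(\Psi^iv^{\beta+\beta'})\big]_{\beta,\beta'},\qquad i=1,2,$$
of order $5^K$, with entries in $\mathbb Z[y,\omega,r]$. By (F2), system (4) has a real solution with $\Psi<0$ exactly when the signature of $\mathcal H_2$ exceeds that of $\mathcal H_1$.

By Descartes' rule, both signatures are determined by the signs of the coefficients of the characteristic polynomials. These coefficients are $2^{O(K)}$ polynomials in $\ell+2$ variables. Their degrees and bit lengths are $2^{O(K)}\Lambda^{O(1)}$, and interpolation computes them within the same bound.

Listing their sign vectors by (F1) gives a quantifier-free formula for "$\exists v:\Psi<0$". A second use of (F1) eliminates $\omega$ and $r$ from (3). $\square$

## 3 An algorithm for the subproblem

In this section the trust region is Euclidean. We first show that a solution lies in one of $n$ one-parameter families of affine spaces of dimension $O(m^2)$. The argument rests on the usual optimality conditions for the trust region subproblem, including its "hard case" [15].

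**Lemma 2.** *Suppose that $h+Jd=0$ is solvable, and let $d_0$ be its solution of least norm. Put $k=m(m+1)/2$. In time $L^{O(1)}$ one can compute matrices $D_1(\lambda),\dots,D_n(\lambda)$ over $\mathbb Q[\lambda]$, each with at most $3k+3$ columns, such that $JD_i(\lambda)\equiv0$ and the following holds. If (1) is feasible, it has a global solution in*
$$\mathcal A=\{d_0+D_i(\lambda)v;\ 1\le i\le n,\ \lambda\text{ and }v\text{ real}\}.$$

**Proof.** Let $\mathcal Z=\operatorname{Ker}J\cap\operatorname{Ker}\mathcal G$, and let $\Pi$ be the orthogonal projector onto $\mathcal Z$. Let the columns of $Q$ form a rational basis of $\operatorname{Ker}J\cap\mathcal Z^\perp$. There are at most $k$ of them, because $\mathcal G$ is injective on this space. Set
$$H=\Pi B\Pi,\qquad C=\Pi\,[\,g+Bd_0,\ BQ\,].$$

The minimal polynomial $\pi$ of the symmetric matrix $H$ has simple roots. Let $R(\lambda)$ be obtained by substituting $H$ for $t$ in the polynomial $(\pi(t)-\pi(\lambda))/(t-\lambda)$. Then
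$$(H-\lambda I)R(\lambda)=-\pi(\lambda)I,\qquad(H-\lambda I)R'(\lambda)=R(\lambda)-\pi'(\lambda)I.\tag{5}$$
With $\mathbf e_i$ the $i$-th unit vector, define
$$D_i(\lambda)=[\,Q,\ R(\lambda)C,\ R'(\lambda)C,\ R(\lambda)\Pi\mathbf e_i\,].$$
Rational linear algebra computes these matrices in polynomial time. Their columns lie in $\operatorname{Ker}J$, since polynomials in $H$ preserve $\mathcal Z$.

Write a global solution as $d_0+Qu+z$ with $z\in\mathcal Z$. The three terms are mutually orthogonal, and $z$ affects neither the equations nor the matrix inequality. Hence $z$ minimizes
$$\tfrac12z^\top Hz-b^\top z,\qquad b:=-\Pi\big(g+B(d_0+Qu)\big)\in\operatorname{Im}C,$$
over a ball of $\mathcal Z$ centered at the origin. If $z=0$, we are done. Otherwise the ball has positive radius, and $(H-\lambda I)z=b$ for some real $\lambda$.

If $\pi(\lambda)\ne0$, then (5) gives $z=-R(\lambda)b/\pi(\lambda)$, so the solution belongs to $\mathcal A$.

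Suppose that $\pi(\lambda)=0$. Then $R(\lambda)b=R(\lambda)(H-\lambda I)z=0$. By (5), the vector $z'=-R'(\lambda)b/\pi'(\lambda)$ also solves $(H-\lambda I)z'=b$. Both $b$ and $z'$ lie in $\mathcal Z\cap\operatorname{Im}(H-\lambda I)$. They are thus orthogonal to
$$\mathcal E=\mathcal Z\cap\operatorname{Ker}(H-\lambda I),$$
and $z-z'\in\mathcal E$.

The matrix $R(\lambda)/\pi'(\lambda)$ is the orthogonal projector onto $\operatorname{Ker}(H-\lambda I)$, so the columns of $R(\lambda)\Pi$ span $\mathcal E$. Choose a multiple $z''$ of one of these columns with $\|z''\|_2=\|z-z'\|_2$. Replacing $z$ by $z'+z''$ changes neither $\|z\|_2$ nor
$$\tfrac12z^\top(H-\lambda I)z-b^\top z+\tfrac\lambda2\|z\|_2^2 .$$
It therefore gives a global solution in $\mathcal A$. $\square$

For $c\in\mathbb Q^n$ define the plane set
$$\mathcal D_c=\{(q(d),\|d-c\|_2^2);\ d\in\mathcal A\text{ feasible for (1)}\}.$$
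Let $\delta(c)$ be the distance from $c$ to the set of global solutions lying in $\mathcal A$.

**Subproblem Algorithm** (with a rational tolerance $\eta\in(0,1)$)

**Step 0** If $h+Jd=0$ has no solution, report infeasibility. Otherwise compute $d_0,D_1,\dots,D_n$ and set $c=0$.

**Step 1** If $\mathcal D_0$ is empty, report infeasibility. Otherwise output as $\mathrm{val}$ the least first coordinate of a point of $\mathcal D_0$.

**Step 2** If $\delta(c)\le\eta$, output $c$ and stop.

**Step 3** Choose an integer power $t$ of two with $\delta(c)/(2\sqrt n)<t\le\delta(c)/\sqrt n$. Replace $c$ by a point minimizing $\delta$ among the $2n$ points $c\pm t\mathbf e_i$. Go to Step 2.

**Theorem 3.** *Let (1) have rational data of bit length $L$ and a Euclidean trust region. In time $2^{O(m^2)}L^{O(1)}$ the algorithm decides feasibility and, in the feasible case, computes $\mathrm{val}$ exactly, as a root of an integer polynomial with an isolating interval. In time $2^{O(m^2)}(L+\log(1/\eta))^{O(1)}$ it finds a rational vector within distance $\eta$ of a global solution.*

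**Proof.** We may assume that $\eta$ is a power of two. For each $i$, substitute $d=d_0+D_i(\lambda)v$ into
$$\|G_0+\mathcal Gd+VV^\top\|_{Fr}^2+(\|d\|_2^2+s^2-\rho^2)^2+(q(d)-y_1)^2+(\|d-c\|_2^2-y_2)^2,$$
where $V\in\mathbb R^{m\times m}$ and $s\in\mathbb R$. The result is nonnegative and has degree at most four in the $O(m^2)$ variables $(v,V,s)$. Its degree in $(\lambda,y_1,y_2)$ and its bit length are polynomial in $L$ and the length of $c$.

Eliminate $(v,V,s)$ by Lemma 1, eliminate $\lambda$ by (F1), and take the union over $i$. This describes $\mathcal D_c$ without quantifiers. Step 1 is correct by Lemma 2, and
$$\delta(c)^2=\inf\{y_2;\ (\mathrm{val},y_2)\in\mathcal D_c\}.$$
By (F1), both $\mathrm{val}$ and $\delta(c)$ are obtained exactly, in time $2^{O(m^2)}$ times a polynomial in $L$ and the length of $c$.

It remains to count the passes through Step 3. Let $\bar d$ be a point nearest to $c$ in the closure of the set of global solutions in $\mathcal A$. It is a global solution, and $|\bar d_i-c_i|\ge\delta(c)/\sqrt n\ge t$ for some $i$. Moving $c_i$ by $t$ towards $\bar d_i$ lowers $\|\bar d-c\|_2^2$ by at least $t^2>\delta(c)^2/(4n)$.

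Since $\delta(0)\le\rho$, there are $O(n\log(2+\rho/\eta))$ passes. Every $t$ used is a power of two between $\eta/(2\sqrt n)$ and $\rho$, so the length of $c$ stays polynomial in $L+\log(1/\eta)$. $\square$

**Remark 4.** If $G$ is block diagonal with blocks of orders $m_1,\dots,m_r$, then $V$ can be taken block diagonal and $k$ can be replaced by $\sum m_i(m_i+1)/2$. The exponential factor becomes $2^{O(\sum m_i^2)}$. For $m$ scalar inequalities it is $2^{O(m)}$.

**Remark 5.** The choice of norm has little effect on the convergence proof in [10], but it matters here. With the maximum norm, $m=1$ and a redundant matrix constraint, (1) is quadratic programming over a box, which contains the maximum cut problem. Theorem 3 therefore fails for that norm unless P = NP.

## 4 Lower bounds

We shall encode about $m^2$ Boolean variables in a matrix inequality of order $m$. For this we use the fact that one matrix product contains many independent scalar products. The approximate form of this fact, with quadratic exponents as weights, is due to Strassen [21]. The exact form, with progression-free sets, goes back to Ruzsa and Szemerédi [20] and Coppersmith and Winograd [6].

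Take a formula with $n_0$ variables and $n_1$ clauses of three literals each. Represent true and false by $+1$ and $-1$, and give each clause two new variables. A clause is satisfied exactly when its two new variables can be chosen in $\{\pm1\}$ so that they and its three literals add up to $1$. The formula is thus satisfiable if and only if
$$A\sigma=\mathbf 1\tag{6}$$
has a solution with entries $\pm1$, where $A$ has $n_1$ rows and $n_0+2n_1$ columns.

Each row of $A$ has $\ell_1$-norm at most $5$, and $A\sigma-\mathbf 1$ has even entries for every sign vector $\sigma$. System (6) always has a real solution: give the old variables the value $0$ and the new ones the value $1/2$.

Let $\Sigma\subset\{1,\dots,N\}$ and $E=\{1,\dots,N\}\times\Sigma$, with $\nu:=|E|\ge n_0+2n_1$. After adding zero columns, we index the columns of $A$ by $E$. Put $\varepsilon=1/(50N)$. To each $e=(j,s)\in E$ we attach a weight $c_e\in(0,1]$ and an affine function $w_e$ of $y\in\mathbb R^E$, in one of three ways.

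| Choice | $\Sigma$ | $c_e$ | $w_e(y)$ |
|---|---|---|---|
| (a) | $\{1,\dots,N\}$ | $\varepsilon^{s^2}$ | $1$ |
| (b) | given by (F4) | $\varepsilon^{e}$ | $1+\varepsilon y_{e+1}$ |
| (c) | given by (F4) | $1$ | $1$ |

In (b) the elements of $E$ are numbered $1,\dots,\nu$ in any order, and $y_{\nu+1}:=0$.

We define an $N\times4N$ matrix $U(y)$, linear in $y$. It has $2N$ *left* columns labeled $1-N,\dots,N$ and $2N$ *right* columns labeled $1,\dots,2N$. For $e=(j,s)$, let $a(e)$ be the left column $j-s$ and let $b(e)$ be the right column $j+s$. Set
$$U(y)_{j,a(e)}=U(y)_{j,b(e)}=c_ey_e,$$
and let all other entries vanish. Different elements of $E$ occupy different entries of $U$ and give different pairs $(a(e),b(e))$.

Adding the contributions of the rows $j+u$, we obtain
$$\big(U(y)^\top U(y)\big)_{a(e)b(e)}=\sum_uc_{e^+}c_{e^-}\,y_{e^+}y_{e^-},\qquad e^\pm=(j+u,\ s\pm u).\tag{7}$$
The sum runs over the integers $u$ for which both $e^+$ and $e^-$ belong to $E$.

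Let $W\in S^{4N}$ have the entries $W_{a(e)b(e)}=c_e^2w_e(y)$ for $e\in E$. Apart from these entries and their transposes, the entries of $W$ are free variables. In particular its diagonal is free. Let $\mathcal C$ be the set of pairs $(y,W)$ such that
$$X:=\begin{pmatrix}I&U(y)\\U(y)^\top&W\end{pmatrix}\succeq0,\qquad\|\operatorname{mat}(Ay-\mathbf 1)\|_{op}\le1.\tag{8}$$
Here $\operatorname{mat}$ arranges the $n_1\le N^2$ residuals in an $N\times N$ matrix, padded with zeros.

The second condition in (8) is a linear matrix inequality of order $2N$, so (8) has total order $7N$. It is strictly feasible: take $Ay=\mathbf 1$ and a large diagonal for $W$. The first condition says that
$$S:=W-U(y)^\top U(y)\succeq0 .$$
Finally, put $\tau=\varepsilon\min_ec_e^2$.

**Lemma 6.** *For each of the three choices the following holds. If the formula is satisfiable, then $\mathcal C$ has a point with $S=0$ and $\|y\|_\infty\le2$. Otherwise $\operatorname{tr}S\ge\tau$ on $\mathcal C$.*

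**Proof.** We first check that
$$S_{a(e)b(e)}=c_e^2\big(1-y_e^2-\Delta_e(y)\big),\qquad|\Delta_e(y)|\le\varepsilon(1+\|y\|_\infty^2),\tag{9}$$
for some polynomials $\Delta_e$. The term $u=0$ of (7) is $c_e^2y_e^2$. For (a) we have $c_{e^+}c_{e^-}=c_e^2\varepsilon^{2u^2}$ and $\sum_{u\ne0}\varepsilon^{2u^2}\le\varepsilon$, which gives (9). For (b) and (c) no other term occurs, since $s-u$, $s$ and $s+u$ would all belong to $\Sigma$. Thus $\Delta_e=-\varepsilon y_{e+1}$ in (b), and $\Delta_e=0$ in (c).

Let $\sigma$ be a sign vector solving (6). On the box $\|y-\sigma\|_\infty\le5\varepsilon$ we have $\|y\|_\infty\le2$, and so $|\Delta_e(y)|\le5\varepsilon$. The continuous map
$$y\mapsto\Big(\sigma_e\sqrt{1-\Delta_e(y)}\Big)_{e\in E}$$
therefore sends the box into itself. By Brouwer's theorem it has a fixed point $y$. By (9), the matrix $W=U(y)^\top U(y)$ has the prescribed entries. Every entry of $Ay-\mathbf 1=A(y-\sigma)$ is at most $25\varepsilon=1/(2N)$ in absolute value. Hence (8) holds, with $S=0$.

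Conversely, suppose that $\operatorname{tr}S<\tau$ at some point of $\mathcal C$. The entries of a positive semidefinite matrix are bounded in absolute value by its trace. So (9) yields
$$|1-y_e^2|\le2\varepsilon+\varepsilon\|y\|_\infty^2,\qquad e\in E.$$
This gives first $\|y\|_\infty^2\le2$ and then $|1-y_e^2|\le4\varepsilon$. Hence $\|y-\sigma\|_\infty\le4\varepsilon$ for some sign vector $\sigma$. By (8), $\|A\sigma-\mathbf 1\|_\infty\le1+20\varepsilon<2$. The entries of $A\sigma-\mathbf 1$ are even, so they vanish and the formula is satisfiable. $\square$

The function $\operatorname{tr}S=\operatorname{tr}W-\|U(y)\|_{Fr}^2$ is a concave quadratic whose Hessian has rank $\nu$. For choice (b) we now replace it by a function with a Hessian of rank one. The new function bounds a duality gap in which the link between $w_e$ and $y_{e+1}$ cancels all products but one. Such chains are familiar from the examples of Klee and Minty [14] and Murty [16] in linear programming.

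**Lemma 7.** *For choice (b) there are a set $\mathcal C'$, given by a strictly feasible linear matrix inequality of order $16N+2$, and a concave quadratic function $\psi$ with $\psi(0)=0$ and a Hessian of rank one, such that the following holds. If the formula is satisfiable, then $\psi$ vanishes at a point of $\mathcal C'$ of Euclidean norm at most $36N^2$. Otherwise $\psi\ge\tau/2$ on $\mathcal C'$.*

**Proof.** Introduce new variables $Z\in\mathbb R^{N\times4N}$, $T\in S^N$ and $r\in\mathbb R$. Define linear functions $\zeta_e$ and $\xi_e$ of $Z$ by
$$\operatorname{tr}\big(U(y)^\top Z\big)=\sum_e\zeta_ey_e\quad\text{for all }y,\qquad\xi_e=\frac{\zeta_{e+1}}{\varepsilon c_e^2}\quad(e<\nu),\qquad\xi_\nu=0.\tag{10}$$
Let $\Xi\in S^{4N}$ have the entry $\xi_e$ at $(a(e),b(e))$ and at $(b(e),a(e))$, and zeros elsewhere. The set $\mathcal C'$ is defined by (8) together with
$$Y:=\begin{pmatrix}T&-Z\\-Z^\top&I+\Xi\end{pmatrix}\succeq0,\qquad\tfrac12I+\Xi\succeq0,\qquad\begin{pmatrix}r&\zeta_1-y_1\\\zeta_1-y_1&1\end{pmatrix}\succeq0.$$
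The total order is $7N+5N+4N+2$. The new inequalities hold strictly for $Z=0$, $T=I$ and large $r$.

By (10),
$$\Xi\cdot W=2\sum_ec_e^2\xi_e(1+\varepsilon y_{e+1})=2\sum_ec_e^2\xi_e+2\sum_{e\ge2}\zeta_ey_e .$$
Consequently
$$X\cdot Y=\operatorname{tr}T+\operatorname{tr}W+2\sum_ec_e^2\xi_e-2\zeta_1y_1 .$$
Define
$$\psi=\operatorname{tr}T+\operatorname{tr}W+2\sum_ec_e^2\xi_e+\tfrac12r-\tfrac12(\zeta_1+y_1)^2 .$$
This is a linear function minus one square, and
$$\psi=X\cdot Y+\tfrac12\big(r-(\zeta_1-y_1)^2\big).\tag{11}$$

Write $U=U(y)$. Since $X=[I\ \ U]^\top[I\ \ U]+\operatorname{diag}(0,S)$, on $\mathcal C'$ we have
$$\psi\ge X\cdot Y\ge S\cdot(I+\Xi)\ge\tfrac12\operatorname{tr}S .$$
Lemma 6 now settles the unsatisfiable case.

In the satisfiable case, take $(y,W)$ from Lemma 6, with $S=0$. Define numbers $\bar\xi_e$ backwards by
$$\bar\xi_\nu=0,\qquad\bar\xi_e=2\varepsilon(1+\bar\xi_{e+1})y_{e+1}.$$
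Induction gives $|\bar\xi_e|\le8\varepsilon$. The corresponding matrix $\bar\Xi$ therefore satisfies $\|\bar\Xi\|_{Fr}\le8\varepsilon\sqrt{2\nu}<1/2$. Set
$$Z=U(I+\bar\Xi),\qquad T=U(I+\bar\Xi)U^\top,\qquad r=(\zeta_1-y_1)^2 .$$

We claim that the matrix $\Xi$ determined by this $Z$ is $\bar\Xi$. Only the term $u=0$ occurs in (7), so for every $y'\in\mathbb R^E$,
$$\operatorname{tr}\big(U(y')(I+\bar\Xi)U(y')^\top\big)=2\sum_ec_e^2(1+\bar\xi_e)(y'_e)^2 .$$
Polarization gives $\zeta_e=2c_e^2(1+\bar\xi_e)y_e$. Since $c_{e+1}=\varepsilon c_e$, (10) yields $\xi_e=\bar\xi_e$, as claimed.

It follows that
$$Y=\begin{pmatrix}-U\\I\end{pmatrix}(I+\bar\Xi)\begin{pmatrix}-U\\I\end{pmatrix}^{\!\top}\succeq0,\qquad XY=0 .$$
The point thus belongs to $\mathcal C'$, and $\psi=0$ by (11). Finally, $\|U\|_{Fr}^2\le8N^2$ and $|\zeta_1|\le1$. The norms of $y,W,Z,T,r$ are therefore at most $2N$, $8N^2$, $5N$, $12N^2$ and $9$. These bounds add up to at most $36N^2$. $\square$

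We call (1) an *admissible subproblem* if it is $QP(0,\rho)$ for an instance of (P) with the following properties:

- $f$ is a concave quadratic function and $B$ is its Hessian;
- there are no equality constraints, and $G$ is affine and negative definite at some point;
- the iterate $x=0$ is feasible and is not a critical point.

The second property implies the Mangasarian–Fromovitz condition at every feasible point, as assumed in [10].

**Theorem 8.** *Assume ETH, and fix an integer $\Gamma\ge2$ and a real $\alpha>0$. Consider admissible subproblems with rational data, in either norm, for which it is known that $\mathrm{val}=-1$ or $\mathrm{val}\le-\Gamma$.*

*(a) No algorithm distinguishes the two cases in time $2^{o(m^2)}L^{O(1)}$.*

*(b) No algorithm does so in time $2^{O(m^{2-\alpha})}L^{O(1)}$ on the instances in which $B$ has rank one.*

*(c) No algorithm does so in time $2^{O(m^{2-\alpha})}L^{O(1)}$ on the instances whose data are integers of absolute value $O(m^2)$.*

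**Proof.** For each statement we use the choice with the same letter. For (a) and (c), take the set $\mathcal C$ and $\psi=\operatorname{tr}S$. For (b), take $\mathcal C'$ and $\psi$ from Lemma 7. Collect the free variables in a vector $z$ and write the defining inequality as $M_0+\mathcal Mz\succeq0$.

In each case the inequality is strictly feasible, and $\psi$ is a concave quadratic function with $\psi(0)=0$. If the formula is satisfiable, then $\psi(z^*)=0$ at a feasible point with $\|z^*\|_2\le36N^2$. Otherwise $\psi\ge\tau/2$ at every feasible point.

In the variables $d=(z,\mu,t)$, consider
$$\begin{aligned}
\min\quad&q(d)=\frac{2\Gamma}{\tau}\psi(z)-\Gamma\mu-t\\
\text{s.t.}\quad&\operatorname{diag}(\mu M_0+\mathcal Mz,\ \mu,\ 1-\mu,\ 1-t)\succeq0,\qquad\|d\|\le40N^2 .
\end{aligned}\tag{12}$$
This is $QP(0,40N^2)$ for the instance of (P) in which $f=q$ and $G$ is minus the displayed matrix.

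If $z_0$ is strictly feasible for the original inequality, then $G\prec0$ at $(z_0/2,1/2,0)$. The origin is feasible. It is not critical, because $\partial q/\partial t=-1$ and the only block of $G$ containing $t$ is inactive there. So (12) is admissible.

If the formula is satisfiable, then $\mathrm{val}\le q(z^*,1,0)=-\Gamma$.

Suppose that it is not, and let $d$ satisfy the matrix inequality in (12). If $\mu>0$, then $z/\mu$ satisfies the original inequality, and concavity gives
$$\psi(z)\ge\mu\,\psi(z/\mu)+(1-\mu)\psi(0)\ge\mu\tau/2 .$$
This bound extends to $\mu=0$ by continuity, since strictly feasible points are dense. Hence $q(d)\ge-t\ge-1$. Equality holds at $(0,0,1)$, so $\mathrm{val}=-1$.

The order of the matrix in (12) is $m=7N+3$ for (a) and (c), and $m=16N+5$ for (b). There are $O(N^2)$ variables. Since $c_e\ge\varepsilon^{N^2}$, the data have length $N^{O(1)}$, and they are computed in time $N^{O(1)}$.

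For (a), take $N=\lceil\sqrt{n_0+2n_1}\,\rceil$, so that $m^2=O(n_0+n_1)$. For (b) and (c), (F4) allows us to take $N=(n_0+n_1)^{1/2+o(1)}$, so that $m^{2-\alpha}=o(n_0+n_1)$. In (b), $B$ has rank one by Lemma 7. In (c), $2\Gamma/\tau=100N\Gamma$, and all data are integers of absolute value $O(N^2)$.

In each case an algorithm with the stated running time would decide the formula in time $2^{o(n_0+n_1)}$, contrary to (F3). $\square$

**Remark 9.** Given $\gamma\in(0,1)$, choose $\Gamma\ge2/\gamma$. A feasible step satisfying (2) has $q(d)\le-2$ if $\mathrm{val}\le-\Gamma$, and $q(d)\ge-1$ if $\mathrm{val}=-1$. All three lower bounds therefore apply to the computation of such a step.

The same construction gives the exponent for checking local optimality. Murty and Kabadi [17] proved this task hard for linear constraints.

**Corollary 10.** *Consider instances of (P) with rational data and no equality constraints, in which $f$ is a quadratic form and $G$ is linear and negative definite at some point. Whether the critical point $x=0$ is a local minimizer can be decided in time $2^{O(m^2)}L^{O(1)}$. Under ETH it cannot be decided in time $2^{o(m^2)}L^{O(1)}$.*

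**Proof.** By homogeneity, the origin is a local minimizer exactly when the Euclidean problem $QP(0,1)$ with $B=\nabla^2f$ has value zero. Theorem 3 decides this.

For the lower bound use choice (a), with
$$G(z,\mu)=-(\mu M_0+\mathcal Mz),\qquad f(z,\mu)=\mu\operatorname{tr}W-\|U(y)\|_{Fr}^2-\tfrac\tau2\mu^2 .$$
The first diagonal block of the constraint forces $\mu\ge0$, and points with $\mu>0$ are dense in the feasible cone. At these points $f=\mu^2\big(\psi(z/\mu)-\tau/2\big)$, where $\psi=\operatorname{tr}S$. By Lemma 6, $f$ is nonnegative on the cone exactly when the formula is unsatisfiable. Since $m=7N$, (F3) applies as before. $\square$

## 5 Conclusions

For rational data and a Euclidean trust region, the nonconvex subproblem of the filter algorithm in [10] can be solved in time $2^{O(m^2)}$ times a polynomial of fixed degree. Under ETH the order of this exponent is optimal, and the relaxed condition (2) does not reduce it. The algorithm relies on quantifier elimination and is not proposed for practical use.

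The lower bounds concern steps that are measured against the global optimal value. They do not apply to convex models, or to steps measured against a Cauchy decrease as in [8].

Two questions remain open. We have not determined the best constant in the exponent. Also, for Hessians of rank one and for small integer data, our bounds leave a gap between $m^{2-o(1)}$ and $m^2$.
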